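# An Exponential Lower Bound for $L_1$ Estimation and Simplex Algorithms that Postpone Degenerate Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a degenerate point, the reduced gradient algorithm for $L_1$ estimation, as implemented by Shi and Lukas, first tries the edges of the current base matrix. It treats the degeneracy only if none of them is a descent direction. We ask whether some pivot rule makes this policy efficient in the worst case, and show that none does. For each $N$ there is an unconstrained $L_1$ problem with $4N+1$ variables and $29N+4$ observations on which every run from a given nondegenerate starting point takes at least $2^N$ iterations, however edges are chosen and ties are broken. After a small generic perturbation of the responses, the usual largest multiplier rule takes 10 iterations. The same lower bound holds, on a related linear program, for every simplex rule that makes a degenerate pivot only when no nondegenerate improving pivot is available. The rule may use unlimited time, memory and randomization.

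**Key words:** $L_1$ estimation, least absolute deviations, degeneracy, reduced gradient algorithm, simplex method, pivot rule, lower bound.

**AMS subject classifications:** 90C05, 90C49, 62J05, 68Q25

**Abbreviated title:** Postponing degenerate steps

## 1. Introduction

For observations $b_i=a_i^Tx+e_i$, $i=1,\dots,m$, from a linear model, an $L_1$ estimate is a solution of

$$\text{minimize}\quad S(x)=\sum_{i=1}^m|a_i^Tx-b_i|,\qquad x\in\mathbb R^n. \tag{1.1}$$

The classical finite methods [3,7,16] keep $n$ independent residuals at zero, release one of them and search along the resulting edge. They are close relatives of the simplex method for the linear programming (LP) problem

$$\text{maximize}\quad f(x)\quad\text{subject to}\quad r_i(x)\equiv a_i^Tx-b_i\le0,\quad i=1,\dots,m, \tag{1.2}$$

where $f$ is linear.

At a degenerate point more than $n$ residuals vanish, and an edge that looks promising may allow no progress. One remedy is to perturb the $b_i$ [4,16], which amounts to accepting steps of length zero. Shi and Lukas [18] observed unnecessary iterations with this remedy and proposed a version of the reduced gradient algorithm (RGA) in which every step decreases $S$. Their implementation [18, Section 4(II)(i)] uses a descent edge of the current base matrix if there is one, and otherwise solves a smaller *derived problem*. A related preference for nondegenerate steps motivates some LP pricing methods [19].

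This policy leaves a good deal of freedom. Any descent edge may be chosen, and any of the residuals that vanish together at the end of a line search may enter the base matrix. It is natural to ask whether these choices can always be made so that the run is short.

Exponential examples are known for many individual simplex rules, beginning with Klee and Minty [13] and including the greatest improvement rule [11]; see [1]. Recent lower bounds cover classes of rules defined by a formula or by the information that they use [5,9]. Bounds for *all* pivot rules have been proved for an active set method with a nonlinear objective, by Disser and Mosis [10] and by Bach, Disser, Huiberts and Mosis [2]. These are the closest results to ours.

For a nondegenerate LP with a generic objective, no exponential bound for all rules is possible, since some improving path has length at most $2m^{1+\log_2n}$ (see [12] and [20, Theorem 3.10]). Work on degenerate problems has mainly concerned long sequences of degenerate pivots [8,15] and ways to prevent them [6,14].

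In this paper we show that avoiding degenerate pivots can itself have an exponential cost. We construct LP problems in which every basis at a nonoptimal point has a nondegenerate improving pivot, but every sequence of such pivots from the starting point to the optimum is exponentially long. In the simplest case, six degenerate pivots are enough to shorten the run to ten pivots, whatever the dimension. As far as we know, this is the first lower bound that covers all rules preferring nondegenerate pivots. An exact penalty transfers the result to (1.1).

Section 2 defines the algorithms and states the theorems. The construction is given in Section 3. Its small couplings between blocks of variables follow the deformed products of [1,13], except that they act in both directions. Problems on which all improving sequences are long are familiar in discrete local search [17]; here the effect comes from ties among triples of constraints. Section 4 counts the iterations, and Section 5 gives an example and the limits of the result.

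## 2. Descent edges and the main results

A *basis* of (1.2) is a set $Z$ of $n$ constraints, also called rows, that are active at a feasible point and have independent gradients. The point is a *base point*, and it is *degenerate* if further rows are active there. For $q\in Z$, the *edge* $d_q$ is defined by

$$a_q^Td_q=-1,\qquad a_i^Td_q=0,\quad i\in Z\setminus\{q\}.$$

Thus the slack $-r_q$ increases at unit rate along $d_q$. The *multiplier* of row $q$ is $f(d_q)$, and the edge is *improving* if this is positive. The edge is *blocked* if $a_i^Td_q>0$ for some active row $i$.

A *pivot* chooses an improving edge $d_q$ and moves along it as far as feasibility allows. It then replaces $q$ by any row $i$ that is active at the new point and has $a_i^Td_q>0$. The pivot is *degenerate* if the edge is blocked, in which case the point does not move. A *run* is a sequence of pivots that ends at the first optimal point reached.

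**Definition 2.1** A run *postpones degeneracy* if it makes no degenerate pivot from a basis that has an unblocked improving edge.

For (1.1), bases and edges are defined in the same way from the zero residuals, with no feasibility requirement. The gradients in a basis form the base matrix. We need only the following part of the RGA of [18].

**Algorithm 2.1**

(I) If $S$ has a negative directional derivative along at least one of the directions $\pm d_q$, choose any such direction. Minimize $S$ along it, replace $q$ by any index whose residual has just become zero, and repeat.

(II) Otherwise, test for optimality and, if necessary, form the derived problem.

At a nondegenerate point, the *largest multiplier rule* for (1.1) writes $\sum_{i\notin Z}\operatorname{sign}(r_i)a_i=\sum_{q\in Z}\lambda_qa_q$ and releases an index with the largest $|\lambda_q|$.

In both theorems below, $N\ge1$ and $p\ge3$ are integers, and the data are rational with encoding length polynomial in $N$ and $p$.

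**Theorem 2.1** *There is a problem (1.2) with $4N+1$ variables, $(6p+11)N+3$ constraints and a bounded feasible region, for which $x=0$ is a nondegenerate base point and the following hold.*

1. *Every basis at a nonoptimal point has an unblocked improving edge.*
2. *A run from $0$ with at most $D$ degenerate pivots has at least $(p-1-2D)(p-1)^{N-1}$ pivots.*
3. *The run from $0$ that always releases the row with the largest multiplier has exactly $3p+1$ pivots, of which $2p$ are degenerate, however ties for the new row are broken.*

*In particular, every run from $0$ that postpones degeneracy has at least $(p-1)^N$ pivots.*

**Theorem 2.2** *There is a problem (1.1) with $4N+1$ variables and $(6p+11)N+4$ observations, for which $x=0$ is a nondegenerate base point and the following hold.*

1. *Every run of Algorithm 2.1 from $0$ takes at least $(p-1)^N$ iterations to reach a minimizer, and does not enter stage (II) before then.*
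2. *Suppose the $b_i$ are given a sufficiently small perturbation that makes the problem nondegenerate. From the same basis, the largest multiplier rule then takes exactly $3p+1$ iterations, and its final basis defines a minimizer of the unperturbed problem.*

Taking $p=3$ gives the figures in the abstract. For fixed $n=4N+1$, the lower bound is of order $m^{(n-1)/4}$. The bounds concern individual runs, so they also apply to randomized rules and to rules that know the solution in advance.

## 3. Construction of the problem

### (I) The problem and notation

The variables form a chain of blocks. Each block but the last travels along an interval containing *gates*, at which ties obstruct its progress. While a block waits at an even-numbered gate, the objective drives the next block towards one end of its own interval. The gate can be opened only after that end has been reached, and successive even gates require opposite ends.

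Put $L=2p+2$ and $\varepsilon=1/(12NL^2)$. For $1\le k\le N$, block $k$ has variables $t_k,y_{k1},y_{k2},y_{k3}$. Block $N+1$ has the single variable $t_{N+1}$. Write $Y_k=y_{k1}+y_{k2}+y_{k3}$, with $Y_0=Y_{N+1}=0$. Define the affine functions

$$\phi_h(t,s)=\sum_{i=1}^h\bigl(t-2i-(-1)^is\bigr),\qquad \psi_h(t)=L^2-\sum_{i=1}^h(t-2i+1).$$

Let $P$ be the polyhedron whose rows in block $k$ are

$$y_{kj}\ge\phi_h(t_k,\varepsilon t_{k+1}),\qquad 0\le h\le p,\quad j=1,2,3, \tag{3.1A}$$

$$y_{kj}\le\psi_h(t_k),\qquad 0\le h\le p+1,\quad j=1,2,3, \tag{3.1B}$$

$$-\varepsilon Y_{k-1}\le t_k\le L+\varepsilon Y_{k-1}. \tag{3.1C}$$

Block $N+1$ has only the rows (3.1C), so there are $(6p+11)N+2$ rows in all. The objective is

$$f(x)=t_1-\frac12\sum_{k=1}^N\varepsilon^{k+1}Y_k. \tag{3.2}$$

At $x=0$ the active rows are $y_{kj}\ge0$ and $t_k\ge-\varepsilon Y_{k-1}$. Hence $0$ is a nondegenerate base point.

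The rows with $h=0$ give $0\le y_{kj}\le L^2$. It follows that, on $P$,

$$0\le\varepsilon Y_k\le\tfrac14,\qquad -\tfrac14\le t_k\le L+\tfrac14,\qquad |\varepsilon t_k|\le\tfrac14. \tag{3.3}$$

In this range $\phi_h\le ht-h^2\le t^2/4$ and $\psi_h=L^2-ht+h^2\ge L^2-t^2/4$, so every lower bound on $y_{kj}$ is strictly below every upper bound. We call $y_{kj}$ *low* if one of its rows (3.1A) is active, and *high* if one of its rows (3.1B) is active. These are its two *sides*.

The integers $0$ and $L$ are the *ends*, and $1,\dots,L-1$ are the *gates*. Block $N+1$ has ends but no gates. Set $\alpha(2i)=(-1)^i$ at the even gates, and $\alpha=0$ at the odd gates and the ends. Set $\beta(0)=-1$, $\beta(L)=1$, and $\beta=0$ at the gates. Block $k$ is *at position $g$* if $t_k=\tau_k(g)$, where

$$\tau_k(g)=g+\alpha(g)\,\varepsilon t_{k+1}+\beta(g)\,\varepsilon Y_{k-1}.$$

By (3.3), $|\tau_k(g)-g|\le\frac14$ on $P$. The positions are therefore distinct and occur in their natural order.

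### (II) Bases and edges

For block $k$ we have

$$\phi_h-\phi_{h-1}=t_k-\tau_k(2h),\qquad \psi_{h-1}-\psi_h=t_k-\tau_k(2h-1).$$

Hence a low variable has exactly one active row, except at an even gate $2h$, where it has two. A high variable has exactly one, except at an odd gate $2h-1$, where it has two. In these two cases we say that the variable is *at a corner*. Its row with index $h$ *faces* the direction $+1$, and its row with index $h-1$ faces $-1$. For a corner at gate $g$ and $\omega=\pm1$, we have the identity of affine functions

$$(\text{slack of the row facing }-\omega)-(\text{slack of the row facing }\omega)=\omega\,\bigl(t_k-\tau_k(g)\bigr). \tag{3.4}$$

**Lemma 3.1** *In any basis of $P$, each block $k$ is at some position $g_k$, and each $y_{kj}$ has a basic row. A block at an end has the corresponding row (3.1C) in the basis, and one row for each of its $y$-variables. A block at a gate has two basic rows for one $y$-variable, called the pinned variable, and one for each of the other two.*

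**Proof.** By (3.4), the active gradients of block $k$ are spanned by one gradient for each low or high variable, together with the gradient of $t_k-\tau_k(g)$ if the block is at a position $g$. Their rank is thus at most four, or at most one if $k=N+1$. Since $n=4N+1$, a basis attains all of these bounds. This is impossible if a block is at no position, or if some $y_{kj}$ has no basic row. The remaining basic row of a block is an end row or the second row of a variable at a corner. ■

There are accordingly two kinds of edge in block $k$.

* A *toggle* releases the basic row of an unpinned variable $y_{kj}$. It is *upward*, with $\omega=1$, if the variable is low. It is *downward*, with $\omega=-1$, if the variable is high.
* A *shift in direction $\omega$* releases the row of the pinned variable that faces $-\omega$, or else the end row, in which case $\omega=-\beta(g_k)$. Along it, $t_k-\tau_k(g_k)$ changes at rate $\omega$.

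**Lemma 3.2** *Consider an edge of block $k$.*

1. *A pivot along it leaves the positions, sides and basic rows of all other blocks unchanged.*
2. *A toggle is never blocked. It takes its variable to the opposite side and leaves the position of the block and its other basic rows unchanged.*
3. *A shift in direction $\omega$ is blocked if and only if some unpinned variable of the block is at a corner with its basic row facing $-\omega$. An unblocked shift preserves the sides. It stops at the first position in direction $\omega$ that is an end or puts a variable at a corner. The retained basic row of each variable arriving at a corner faces $-\omega$.*

**Proof.** (1) The basic rows of a block $l\ne k$ remain active along the edge, and by (3.4) so do its other active rows. As long as the point is feasible, block $l$ therefore has the same position and sides, and these determine its active rows. No row of block $l$ can block or terminate the move.

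(2) The retained rows keep $t_k=\tau_k(g_k)$, and so preserve all active rows of the other two variables. If the toggled variable has a second active row, then by (3.4) its slack equals that of the released row. Thus no active row is violated, and a new row first becomes active when the variable reaches the opposite side.

(3) Each $y$-variable retains exactly one basic row. The only active rows of the block outside the basis belong to unpinned variables at corners. By (3.4), the slack of such a row decreases if the variable's basic row faces $-\omega$, and increases otherwise. This proves the criterion. If the shift is unblocked, $t_k$ meets the positions in order, and a new row becomes active precisely at an end or a corner. A retained row describes the boundary just traversed, so it faces $-\omega$. ■

### (III) Improving directions

For a given basis, write $\alpha_k=\alpha(g_k)$, $\beta_k=\beta(g_k)$ and

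$$\pi_1=1,\qquad \pi_k=\alpha_1\alpha_2\cdots\alpha_{k-1}.$$

Thus $\pi_k\ne0$ exactly when all earlier blocks are at even gates. Note that $\alpha_k\beta_k=0$ and $\alpha_{N+1}=0$.

**Lemma 3.3** *The following hold at every basis of $P$, for blocked and unblocked edges alike.*

1. *If $\pi_k\neq0$, a shift of block $k$ is improving if and only if its direction is $\pi_k$.*
2. *An upward toggle in block $k$ is improving if and only if $\pi_{k+1}\beta_{k+1}=1$. A downward toggle is improving if and only if $\pi_{k+1}\beta_{k+1}\neq1$.*
3. *A shift of block 1 in direction $+1$ has a larger multiplier than every other edge.*

**Proof.** Fix an edge of block $k$ and denote derivatives along it by dots. Put $K=2L$. The basic rows give

$$\dot t_l=\alpha_l\varepsilon\dot t_{l+1}+\beta_l\varepsilon\dot Y_{l-1},\qquad 1\le l\le N+1, \tag{3.5A}$$

$$\dot Y_l=A_l\dot t_l+B_l\varepsilon\dot t_{l+1},\qquad |A_l|,|B_l|\le K,\quad 1\le l\le N, \tag{3.5B}$$

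with one exception. For $l=k$, the term $\omega$ is added to the right side of (3.5A) for a shift, and to that of (3.5B) for a toggle. Our choice of $\varepsilon$ gives $2K\varepsilon\le\frac12$ and $\varepsilon+(N+2)K\varepsilon^2\le\frac14$.

For $l<k$ we claim that

$$\dot t_l=\alpha_l\varepsilon\dot t_{l+1},\qquad |\dot Y_l|\le2K\varepsilon|\dot t_{l+1}|. \tag{3.6}$$

Use induction on $l$, starting from $\dot Y_0=0$. If $\beta_l=0$, the equality is (3.5A). Otherwise $\alpha_l=0$ and $|\dot t_l|=\varepsilon|\dot Y_{l-1}|\le2K\varepsilon^2|\dot t_l|$, so $\dot t_l=0$ as required. The inequality then follows from (3.5B).

For $l>k$ we claim that

$$\dot t_l=\beta_l\varepsilon\dot Y_{l-1},\qquad |\dot Y_l|\le2K|\dot t_l|. \tag{3.7}$$

This is clear for $l=N+1$. If it holds for $l+1$, then (3.5B) gives $|\dot Y_l|\le K|\dot t_l|+K\varepsilon^2|\dot Y_l|$, which proves the inequality for $l$. If $\alpha_l=0$, the equality is (3.5A). Otherwise $\beta_l=0$ and $|\dot t_l|\le\varepsilon^2|\dot Y_l|\le2K\varepsilon^2|\dot t_l|$, so again $\dot t_l=0$.

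By (3.6), $\dot t_1=\pi_k\varepsilon^{k-1}\dot t_k$, and $|\dot Y_l|\le2K\varepsilon^{k-l}|\dot t_k|$ for $l<k$. By (3.7), $|\dot Y_l|\le|\dot Y_k|$ for $l>k$. Substitution in (3.2) yields

$$\left|\dot f-\pi_k\varepsilon^{k-1}\dot t_k+\tfrac12\varepsilon^{k+1}\dot Y_k\right|\le NK\varepsilon^{k+1}|\dot t_k|+\varepsilon^{k+2}|\dot Y_k|. \tag{3.8}$$

For a shift, the argument for (3.7) also gives $|\dot Y_k|\le2K|\dot t_k|$. Since $\alpha_k\beta_k=0$, it follows that $|\dot t_k-\omega|\le2K\varepsilon^2|\dot t_k|$, and so $\frac12\le\omega\dot t_k\le2$. By (3.8),

$$\dot f=\varepsilon^{k-1}\dot t_k(\pi_k+\eta),\qquad |\eta|\le(N+2)K\varepsilon^2\le\tfrac14. \tag{3.9}$$

This proves (1).

For a toggle, the argument for (3.6) also gives $\dot t_k=\alpha_k\varepsilon\dot t_{k+1}$, which equals $\alpha_k\beta_{k+1}\varepsilon^2\dot Y_k$. Hence $|\dot Y_k-\omega|\le2K\varepsilon^2|\dot Y_k|$, and so $\frac12\le\omega\dot Y_k\le2$. By (3.8),

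$$\dot f=\varepsilon^{k+1}\dot Y_k\left(\pi_{k+1}\beta_{k+1}-\tfrac12+\eta\right),\qquad |\eta|\le NK\varepsilon^2+\varepsilon\le\tfrac14. \tag{3.10}$$

This proves (2).

Finally, by (3.9), a shift of block 1 has multiplier at least $\frac38$ in direction $+1$ and a negative multiplier in direction $-1$. By (3.9) and (3.10), all other multipliers are at most $3\varepsilon$. This proves (3). ■

In particular, an upward toggle in block $k$ can be used as a pivot only when the block is at an even gate and $\pi_k\ne0$.

## 4. The number of iterations

### (I) Nondegenerate pivots

We first show that no choice of pivots can create a need for a degenerate step.

**Lemma 4.1** *Every basis of $P$ with $g_1<L$ has an unblocked improving edge.*

**Proof.** Let $k$ be the least index with $\alpha_k=0$, so that $\pi_k\neq0$. We apply Lemmas 3.2 and 3.3 in three cases.

(i) Block $k$ is at an odd gate. Then $\pi_{k+1}=0$. If an unpinned variable of the block is high, its downward toggle is improving. Otherwise the shift in direction $\pi_k$ is unblocked and improving.

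(ii) Block $k$ is at an end and $\beta_k=-\pi_k$. Its shift has direction $\pi_k$ and is unblocked.

(iii) Block $k$ is at an end and $\beta_k=\pi_k$. Then $k>1$, because $g_1<L$, and block $k-1$ is at an even gate. If an unpinned variable of block $k-1$ is low, its upward toggle is improving, since $\pi_k\beta_k=1$. Otherwise the shift of block $k-1$ in direction $\pi_{k-1}$ is unblocked and improving. ■

In a sequence of pivots, *time $s$* refers to the basis after $s$ pivots. The pivot made at time $s$ leads to time $s+1$.

**Lemma 4.2** *Let $g$ be an even gate and $k\le N$. Suppose a sequence of nondegenerate pivots takes block $k$ from a position at most $g-2$ to a position greater than $g$. Then the block makes an upward toggle at $g$ before it first goes beyond $g$. The same holds for a passage from a position at least $g+2$ to one less than $g$.*

**Proof.** The two cases are symmetric, so consider the first, with $g=2h$. End the sequence when the block first goes beyond $g$, and begin it at the last earlier time with $g_k\le g-2$. At all intermediate times the block is at $g-1$ or $g$. Suppose it makes no upward toggle at $g$. Then it makes none at all, since $g-1$ is odd.

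We claim that at most one of its variables is high during the first shift that goes beyond $g-1$. If the initial shift does not stop at $g-1$, then no variable is high, by Lemma 3.2(3). If it does stop there, each high variable arrives with a basic row facing $-1$, and keeps this row while it remains high and the block remains at $g-1$. The next shift of the block has direction $+1$, by the choice of the initial time. Since this shift is unblocked, only the pinned variable can then be high. This proves the claim.

The block therefore stops at $g$ with at least two low variables, each having its row $\phi_{h-1}$ in the basis. While the block is at $g-1$ or $g$, such a row can be released only by an upward toggle or by a shift from $g$ in direction $+1$. As long as both rows are basic, that shift is blocked, because both face $-1$ and at most one of the two variables is pinned. So both rows remain basic. A shift from $g-1$ cannot pass over $g$ either, since there are low variables. Hence the block never goes beyond $g$, a contradiction. ■

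**Definition 4.1** A time interval $[s,s']$ is a *$k$-sweep* if

* all pivots between times $s$ and $s'$ are nondegenerate,
* block $k$ is at opposite ends at times $s$ and $s'$, and
* once $\pi_k$ is nonzero, it stays constant for the rest of the interval.

**Lemma 4.3**

1. *Suppose block $k$ makes upward toggles at two consecutive even gates at times $s<s'$, that the pivots between these times are nondegenerate, and that $\pi_k$ is constant on $[s,s']$. Then $[s,s']$ contains a $(k+1)$-sweep.*
2. *A $k$-sweep contains at least $(p-1)^{N+1-k}$ pivots.*

**Proof.** (1) Let the gates be $g$ and $g'$, so that $\alpha(g')=-\alpha(g)$. By Lemma 3.3(2), $\pi_k\ne0$, and $\beta_{k+1}$ equals $\pi_k\alpha(g)$ at time $s$ and $\pi_k\alpha(g')$ at time $s'$. Thus block $k+1$ is at opposite ends at these times.

By Lemma 3.3(1), all shifts of block $k$ in the interval have the same direction. The block is therefore first at $g$, then possibly at the intervening odd gate, and then at $g'$. Let $s''$ be the first time in the interval at which it is not at $g$. Before $s''$, block $k+1$ cannot leave its end, since its only shift has direction $-\beta_{k+1}=-\pi_{k+1}$. On $[s'',s']$, the value $\pi_{k+1}$ is zero until block $k$ reaches $g'$, and is constant afterwards. Hence $[s'',s']$ is a $(k+1)$-sweep.

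(2) The assertion is clear for $k=N+1$. Let $k\le N$ and assume it for $k+1$. By Lemma 4.2, during a $k$-sweep block $k$ makes an upward toggle at each of the $p$ even gates before first passing that gate. Taking the first such toggle at each gate gives times $s_1<\dots<s_p$, in the order in which the gates are met.

Since $\pi_k\ne0$ at time $s_1$, it is constant from then on. By (1), each of the $p-1$ intervals $[s_i,s_{i+1}]$ contains a $(k+1)$-sweep. These intervals have no pivot in common, and the bound follows. ■

### (II) The linear program

**Proof of Theorem 2.1.** Put $F=L-\frac12$ and consider

$$\text{maximize}\quad f(x)\quad\text{subject to}\quad x\in P,\quad f(x)\le F. \tag{4.1}$$

At a base point of $P$ with $g_1<L$, we have $f\le t_1\le L-\frac34<F$. At one with $g_1=L$, we have $f\ge L-3L^2\varepsilon^2>F$. Thus the bases of (4.1) with $f<F$ are exactly the bases of $P$ with $g_1<L$. The pivots from them are those of $P$, except that a shift to $g_1=L$ is cut short at $f=F$. Lemma 4.1 now shows that the optimal value is $F$, and proves (1).

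(2) Extend the last step of the run to $g_1=L$, obtaining a sequence of pivots on $P$ of the same length. Since $\pi_1=1$, the position $g_1$ never decreases. Call $i\in\{1,\dots,p-1\}$ *clean* if no degenerate pivot is made while $2i-1\le g_1\le2i+2$. Each position lies in at most two of these ranges, so at least $p-1-2D$ indices are clean.

For a clean $i$, all pivots from the last time with $g_1\le2i-2$ to the first time with $g_1\ge2i+3$ are nondegenerate. By Lemma 4.2, block 1 makes upward toggles at gates $2i$ and $2i+2$. By Lemma 4.3, there are at least $(p-1)^{N-1}$ pivots between the first such toggle at $2i$ and the first at $2i+2$. Different indices $i$ give disjoint sets of pivots, which proves (2).

(3) By Lemma 3.3(3), the rule always selects the shift of block 1 in direction $+1$. All variables stay low, so the only gates at which the block stops are the $p$ even ones. On arrival at such a gate, both unpinned variables have basic rows facing $-1$, and the shift is blocked.

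The resulting degenerate pivot leaves the pinned variable with only its row facing $+1$. It brings in the row facing $+1$ of one of the blocking variables, which becomes pinned. After two such pivots no variable blocks the shift. The run thus has $2p$ degenerate pivots and $p+1$ others.

Finally, by (1), a run that postpones degeneracy has $D=0$. ■

### (III) The $L_1$ problem

**Proof of Theorem 2.2.** Write the rows of $P$ as $r_i(x)=a_i^Tx-b_i\le0$. Choose $C>\max_{x\in P}\bigl(-\sum_ir_i(x)\bigr)$. Choose $M$ so that

$$M>|f(d)|,\qquad\text{and}\qquad M\,a_i^Td>|f(d)|\quad\text{whenever } a_i^Td>0, \tag{4.2}$$

for all rows $i$ and all directions $d=\pm d_q$ of all bases of $P$. By Cramer's rule, $C$ and $M$ can be taken to be integers of polynomial encoding length. Define

$$S(x)=|f(x)-F|+\sum_i|Mr_i(x)|+\Bigl|M\Bigl(C+\sum_ir_i(x)\Bigr)\Bigr|.$$

This has the form (1.1), with $(6p+11)N+4$ observations. Writing $u_+=\max(u,0)$, we have

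$$S(x)\ge MC+|f(x)-F|+2M\sum_i\bigl(r_i(x)\bigr)_+, \tag{4.3}$$

with equality on a neighbourhood of $P$. Hence the minimizers of $S$ are exactly the optimal points of (4.1).

(1) At a point of $P$ with $f<F$, the zero residuals of $S$ correspond to the active rows of $P$, so the two problems have the same bases there. The directional derivative of $S$ along $d=\pm d_q$ is

$$-f(d)+2M\sum_{i\ \text{active}}(a_i^Td)_+.$$

By (4.2), this is negative if and only if $d$ is an unblocked improving edge of (4.1).

Along such an edge, $S$ decreases strictly until $f=F$ or the ray leaves $P$. Immediately beyond that point its slope is positive, by (4.2) and the equality case of (4.3). Since $S$ is convex, the line search stops there. Thus an iteration of stage (I) is a nondegenerate pivot of (4.1). By Theorem 2.1(1), stage (I) applies until a minimizer is reached, and Theorem 2.1(2) with $D=0$ gives the bound.

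(2) A small perturbation of the responses gives a function of the same form as $S$, with the same gradients and slightly changed $b_i$, $F$ and $C$. There are finitely many sets of $n$ independent rows, and a violated row stays violated under a small perturbation. Hence every basis of the perturbed problem (4.1) is a basis of the original one. The starting basis remains feasible, because it is nondegenerate, and the strict inequality for $C$ is preserved.

The argument in (1) therefore shows that each iteration is a pivot of the perturbed problem (4.1). Edges do not depend on the right-hand sides, so the same exchange of rows is a pivot, possibly degenerate, of the original problem (4.1).

At a nonoptimal basis $Z$ of the perturbed problem, the signed sum of the gradients of the nonzero residuals is

$$-\nabla f+M\sum_{q\in Z}a_q=\sum_{q\in Z}\Bigl(1+\frac{f(d_q)}M\Bigr)Ma_q.$$

So $\lambda_q=1+f(d_q)/M$, which is positive by (4.2). The largest $|\lambda_q|$ thus belongs to the largest multiplier of (4.1). By Theorem 2.1(3), the row $f\le F$ enters at iteration $3p+1$. The resulting basis defines a minimizer of both the perturbed and the unperturbed problem. ■

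## 5. An example and remarks

**Example 5.1** (two blocks) Let $N=1$ and $p=3$, so that $L=8$. Record a base point by $g_1$, the sides of the three variables (l for low, h for high), and $g_2$. Suppose ties are broken so that $y_{11}$ is pinned at even gates and $y_{12}$ at odd gates. One run without degenerate pivots is

$$\begin{aligned}
&(0,\mathrm{lll},0)\to(2,\mathrm{lll},0)\to(2,\mathrm{lhl},0)\to(2,\mathrm{lhh},0)\to(3,\mathrm{lhh},0)\to(3,\mathrm{lhl},0)\\
&\to(4,\mathrm{lhl},0)\to(4,\mathrm{lhl},8)\to(4,\mathrm{lhh},8)\to(5,\mathrm{lhh},8)\to(5,\mathrm{lhl},8)\\
&\to(6,\mathrm{lhl},8)\to(6,\mathrm{lhl},0)\to(6,\mathrm{lhh},0)\to(7,\mathrm{lhh},0)\to(7,\mathrm{lhl},0)\to\text{optimum}.
\end{aligned}$$

Block 2 crosses its interval twice while block 1 crosses once. This doubling is repeated at every level of a longer chain. With $N=40$, the $L_1$ problem has 161 variables and 1164 observations. Every run of Algorithm 2.1 from $0$ then needs more than $10^{12}$ iterations, while the perturbed problem is solved in 10.

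**Remark 5.1** Problem (4.1) can also be written as the constrained $L_1$ problem of minimizing $|f(x)-F|$ over $P$, which has a single observation. In that form an edge must be checked against all active constraints, including those outside the basis. Lemma 3.4 of [18] omits this check, and the blocked shifts above show that it is needed. Theorem 2.2 concerns an unconstrained problem and does not depend on that lemma.

**Remark 5.2** The results are worst-case statements in exact arithmetic, for a prescribed starting point and coefficients of very different sizes. They do not conflict with the favourable experiments in [18]. Nor do they cover a variant of the RGA that forms the derived problem at every degenerate point, since $P$ has an improving path of only $p+1$ geometric edges from $0$ to the optimal set. The exponential cost comes from always accepting a descent edge of the current base matrix when one exists.
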